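# Second-order Markov chains are universal for the quantile spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile spectral density of a stationary time series records its bivariate distributions at all lags. For a first-order Markov chain these distributions determine the process, and they are tied together by the Chapman–Kolmogorov equations. In this paper we show that at order two almost every restriction disappears. Each series in a class which contains ARMA–GARCH, stochastic volatility and Gaussian long memory models has exactly the same bivariate distributions as a second-order Markov chain. More generally, all its $k$-dimensional distributions are those of a chain of order $k$, and this order is optimal. We then characterise the quantile spectral densities of second-order chains with an infinitely differentiable, positive transition density on the circle. They are precisely those which have a smooth state space form and can be realised, with a margin, by some stationary series. In particular, smooth chains of higher order and smooth hidden Markov models produce no new quantile spectral densities, and no smooth chain is identified by its quantile spectral density once order two is allowed.

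## 1 Introduction

Many nonlinear time series share their covariances with a linear one. For this reason several authors have built spectral methods on the whole distribution of the pair $(X_0,X_r)$ (see Hong (1999, 2000), Li (2008), Hagemann (2011) and Dette, Hallin, Kley and Volgushev (2015)). Lee and Subba Rao (2011) define the quantile spectral density in this way, and test a model by comparing its quantile spectral density with an estimate. The sampling theory has since been developed by Kley, Volgushev, Dette and Hallin (2016), Birr, Kley and Volgushev (2019) and Goto et al. (2022).

To interpret such a comparison one needs to know what a class of models implies about the quantile spectral density. For the ordinary spectral density the answer is classical. For example, the order of a linear autoregression can be read off its spectrum. For the quantile spectral density the first-order Markov case is understood. Here the quantile spectral density determines the process, as Lee and Subba Rao observe, and the possible bivariate distributions are described by Darsow, Nguyen and Olsen (1992) (see also Lagerås (2010)). The linear theory suggests that this is the first step of a hierarchy, in which each additional lag allows new quantile spectral densities.

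Earlier work treats special cases or different questions. Closest to ours is Rosenblatt and Slepian (1962), who study chains of order $N$ in which every $N$ variables are independent (see also Ibragimov (2009)). Feller (1959) and Courbage and Hamdan (1994) construct non-Markov processes with the bivariate distributions of a first-order chain. In these papers the process being imitated is independent or first-order Markov. Kellerer (1972) and Gyöngy (1986) imitate the one-dimensional distributions of a process by a Markov process. Riechers and Crutchfield (2021) and Brown, Rosenthal and Zhou (2026) study ordinary spectra of series driven by a hidden chain. We know of no result which matches the bivariate distributions of a general series, at every lag, by an observed chain of fixed order.

In this paper we show that the hierarchy stops at order two. In Section 2.1 we give a small example, and in Section 2.2 the definitions. In Section 3.1 we show that, for a large class of series, a chain of order $k$ reproduces the joint distribution at *any* $k$ time points. The usual Markov approximation, of order $k-1$, does this only for $k$ consecutive points. The chains of Section 3.1 store information in binary digits, so one might suspect that the result depends on irregular transition laws. In Section 3.2 we show that it does not, by giving a necessary and sufficient condition for a quantile spectral density to be that of a second-order chain with a smooth positive transition density. Consequences for testing are discussed in Section 4.

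The proofs are in the Appendix and use several known ideas. The first construction combines auxiliary variables (Edwards and Sokal (1988), Kalikow (1990)), secret sharing (Shamir (1979)) and the bisection code of Horstein (1963). The second uses the matrix description of hidden chains (Heller (1965)). It removes errors by ever faster oscillations, as in Nash (1954, 1956) and Gromov (1986).

## 2 The quantile spectral density and Markov chains

### 2.1 Motivation

For a strictly stationary series $\{X_t\}$ let $C_r(x,y)=\mathrm{cov}(I(X_0\le x),I(X_r\le y))$. The quantile spectral density is
$$
G(x,y;\omega)=\frac1{2\pi}\sum_r C_r(x,y)e^{ir\omega}.
$$
Given the marginal distribution, knowing $G$ is the same as knowing the law of $(X_0,X_r)$ for every $r$. If the sum diverges we identify $G$ with the sequence $\{C_r\}$.

Let $0<\epsilon<1/2$ and consider the second-order chain on $[0,1)$ with transition density
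$$
q(z\mid x,y)=1+\epsilon\cos2\pi(x+3y+9z)+\epsilon\cos2\pi(3x+9y+z).
$$
The uniform law on the square is invariant. To find the density of $(X_0,X_r)$, expand the product of transition densities in complex exponentials and integrate out the intermediate variables. Each variable occurs in at most three factors, with odd frequencies, so it must be absent or cancel between exactly two of them. Working from the left, the only non-constant pattern which survives is "first cosine, second cosine, constant", repeated and ending on a second cosine. Thus the density is $1+2(\epsilon/2)^{2l}\cos2\pi(x-y)$ if $r=3l$, and $1$ otherwise.

These are also the bivariate densities of the third-order chain with transition density $1+\frac12\epsilon^2\cos2\pi(x_t-x_{t-3})$. The memory is carried by the phase $3X_t+9X_{t+1}$, which no bivariate distribution detects. This example is easy because the dependence is weak and consecutive observations are independent. In general the pair $(X_t,X_{t+1})$ must store an infinite-dimensional state while keeping a prescribed law.

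### 2.2 Lag sequences and smooth models

For the smooth theory we transform the marginal distribution to the uniform and identify $[0,1)$ with the circle $\mathbb T=\mathbb R/\mathbb Z$. *Smooth* means infinitely differentiable on a torus, so it includes periodicity.

**Definition 2.1.** A *lag sequence* is a sequence $h=(h_r)_{r\ge1}$ of continuous functions on $\mathbb T^2$ which integrate to zero in each variable. It is *realisable* if there is a stationary series for which $(X_0,X_r)$ has density $1+h_r$ for all $r\ge1$.

Since $C_r(x,y)=\int_0^x\int_0^yh_r$ for $r\geq1$, the lag sequence and $G$ determine each other.

**Definition 2.2.** A *smooth Markov chain of order $p$* is a stationary chain of order $p$ on $\mathbb T$, with uniform marginals and a smooth, strictly positive transition density. A *smooth hidden Markov model* is a stationary process $(X_t,S_t)\in\mathbb T\times\mathbb T^D$, with $X_t$ uniform, for which the conditional density of $(X_t,S_t)$ given the past is $m(S_{t-1},x,s)$, where $m$ is smooth and strictly positive.

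Uniform marginals are no restriction here, because the probability transform is a diffeomorphism of $\mathbb T$.

We call a vector or matrix of smooth functions (or numbers) *rapidly decreasing* if each $C^l$ norm of its entries decays faster than every power of the largest index.

**Definition 2.3.** A lag sequence has a *smooth state space form* if
$$
h_r(x,y)=\phi(x)^\top A^{r-1}\psi(y),\qquad r\ge1,\tag{1}
$$
where the vectors $\phi,\psi$ and the constant matrix $A$ are finite or rapidly decreasing, and $A$ has spectral radius $\rho(A)<1$.

Such an $A$ is compact, with the same spectral radius on every $\ell^p$. Subtracting means, we may assume $\int\phi=\int\psi=0$. When $A$ is finite, $G$ is rational in $e^{i\omega}$.

## 3 Realisation by Markov chains

### 3.1 General time series

We write $\alpha_X(r)$ for the strong mixing coefficients of $\{X_t\}$. A dyadic interval is a set $[i2^{-l},(i+1)2^{-l})$ with $i,l\in\mathbb Z$.

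**Assumption 3.1.** On an extension of the probability space there are a stationary Markov chain $\{H_t\}$, with a standard Borel state space, and dyadic intervals $I_t=I(H_t)$, such that given $\{H_t\}$ the $X_t$ are independent and uniform on the $I_t$.

The Markov property is no restriction, since $H_t$ can be replaced by its whole past. The next lemma shows that the usual models satisfy the assumption.

**Lemma 3.1.** *Assumption 3.1 holds for a stationary series $\{X_t\}$ in each of the following cases.*

*(i) Given a stationary process $\{V_t\}$ with a standard Borel state space, the $X_t$ are independent with densities $f(x\mid V_t)$, which are almost everywhere continuous in $x$. If $\{V_t\}$ is Markov, we can take $\alpha_H\le\alpha_V$.*

*(ii) $\{X_t\}$ is a Markov chain of order $p$ whose transition density is almost everywhere continuous on $\mathbb R^{p+1}$. We can take $\alpha_H(r)\le\alpha_X(r-2p)$ for $r>2p$.*

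*(iii) $X_t=\mu(X_{t-1},X_{t-2},\ldots)+\sigma(X_{t-1},X_{t-2},\ldots)Z_t$ and $\mathbb E\log^+|X_0|<\infty$. Here $\inf\sigma>0$, the functions $\mu,\sigma$ are Lipschitz for a norm $\sum_j\varrho^j|x_j|$ with $0<\varrho<1$, and $Z_t$ is independent of the past, with an absolutely continuous density $f$ satisfying $\int(1+|z|)|f'(z)|dz<\infty$.*

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let $k\ge2$ and $\varepsilon>0$. There is a process $\{Y_t\}$, jointly stationary with $\{X_t\}$, such that*

*(i) $\{Y_t\}$ is a Markov chain of order $k$;*

*(ii) $(Y_{t_1},\ldots,Y_{t_k})$ and $(X_{t_1},\ldots,X_{t_k})$ have the same law for all $t_1,\ldots,t_k\in\mathbb Z$;*

*(iii) $|Y_t-X_t|\le\varepsilon$ for all $t$, and $\alpha_Y(r)\le\alpha_H(r)$ for $r\ge2$.*

*In particular, the quantile spectral density of $\{X_t\}$ is that of a second-order Markov chain.*

**Remark 3.1.** The order cannot be lowered. In the Gaussian autoregression $X_t=\frac12X_{t-k}+Z_t$, any $k$ consecutive observations are independent. A chain of order $k-1$ with this property is an independent sequence, so it fails to match lag $k$. Some assumption is also needed: a second-order chain on two values has a rational spectrum of bounded degree, whereas a general binary series does not.

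### 3.2 Smooth transition densities

The chain in Theorem 3.1 need not have a transition density. We now determine exactly when it can be replaced by a smooth one.

**Theorem 3.2.** *For a lag sequence $h$ the following are equivalent.*

*(a) $h$ is the lag sequence of a smooth Markov chain of order two.*

*(b) $h$ is the lag sequence of a smooth Markov chain of some finite order.*

*(c) $h$ has a smooth state space form, and $(1+\delta)h$ is realisable for some $\delta>0$.*

*(d) $h$ is the lag sequence of a smooth hidden Markov model.*

*When these conditions hold, there are infinitely many different chains as in (a).*

The series which realises $(1+\delta)h$ in (c) is arbitrary, and need not be Markov, smooth or ergodic. Thus, apart from the margin $\delta$, the only trace of the smooth Markov property in $G$ is the linear form (1). By contrast, at order one $h_r$ is the $r$-fold composition of the kernel $h_1$.

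For weak dependence realisability is automatic.

**Lemma 3.2.** *A lag sequence with $\sum_r\|h_r\|_\infty\le1/8$ is realisable.*

Hence every smooth state space form with $\sum_r\|h_r\|_\infty<1/8$ belongs to a smooth second-order chain. For instance, one may prescribe small smooth functions $h_1,\ldots,h_R$ freely, for any $R$, and require pairwise independence at all other lags.

## 4 Consequences for comparison based tests, and examples

Lee and Subba Rao (2011) test $H_0:G=G_0$. Suppose $G_0$ comes from a smooth Markov chain of any order, or from a smooth hidden Markov model. By Theorem 3.2, $H_0$ is satisfied by infinitely many smooth second-order chains. Their transition densities are bounded below, so they are geometrically mixing. A test of $H_0$ which keeps its asymptotic level over geometrically mixing series therefore has no power against them beyond that level. The same applies to tests for equality of serial dependence of two series.

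Furthermore, the smooth chains of each order $p\ge2$ produce the same set of quantile spectral densities. Order one can be rejected on the basis of $G$, but order two cannot be rejected in favour of a higher order without further assumptions on the model. Conversely, second-order chains suffice to reproduce every pairwise feature of these models.

**Example 4.1 (GARCH).** Consider a stationary, causal and invertible ARMA–GARCH model with Gaussian or Student innovations. Its residuals $e_t$ are linear in the observations, and $\sigma_t=(c_0+\sum_{j\ge1}c_je_{t-j}^2)^{1/2}$, with geometrically decaying coefficients in both cases. Thus Lemma 3.1(iii) applies. In particular, the GARCH(1,1) model which Lee and Subba Rao fit to the Microsoft returns has exactly the quantile spectral density of a series $Y_t=g(Y_{t-1},Y_{t-2},\varepsilon_t)$ with independent innovations.

**Example 4.2 (Long memory).** A Gaussian series whose spectral density is bounded away from zero is a stationary signal plus independent noise, so Lemma 3.1(i) applies. Hence there is a second-order chain whose pairs are all bivariate normal with the correlations of an ARFIMA$(0,d,0)$ model, for any $0<d<1/2$. It cannot be smooth, because (1) forces geometric decay. Stochastic volatility models are also covered by Lemma 3.1(i).

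**Example 4.3 (Smooth autoregressions).** Let $X_t=\mu+\sigma Z_t$ with Cauchy innovations, where $\mu$ and $\sigma>0$ are smooth functions of $(U_{t-1},\ldots,U_{t-p})\in\mathbb T^p$ and $X_t=\tan\pi U_t$. The transition density of $U_t$ is $\sigma/\{(\sin\pi u-\mu\cos\pi u)^2+\sigma^2\cos^2\pi u\}$, which is smooth and positive. Thus Theorem 3.2 applies, whatever the order and the strength of the dependence.

## A Proofs

### A.1 Proof of Theorem 3.1

The mixing bounds below follow by conditioning, since the covariance of two $[0,1]$-valued variables is bounded in absolute value by the mixing coefficient of their $\sigma$-fields.

**PROOF of Lemma 3.1.** (i) Let $f_n(x\mid v)$ be the essential infimum of $f(\cdot\mid v)$ over the dyadic interval of length $2^{-n}$ containing $x$, and let $f_{-1}=0$. Then $f=\sum_{n\ge0}(f_n-f_{n-1})$ almost everywhere. This writes $f(\cdot\mid v)$ as a mixture of uniform densities on dyadic intervals. Let $I_t$ be the component from which $X_t$ is drawn, and put $H_t=(V_t,I_t)$. If $\{V_t\}$ is not Markov, first replace $V_t$ by $(V_s)_{s\le t}$.

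(ii) and (iii). Let $q(x_0,x_{-1},\ldots)$ be the conditional density of the present given the past. For $n\ge0$ we partition the sequences into boxes.

- In case (ii), each of $x_0,\ldots,x_{-p}$ lies in a dyadic interval of length $2^{-n}$, and the other coordinates are free.
- In case (iii), $x_{-j}$ lies in a dyadic interval of length $2^{\lfloor j/J\rfloor-n}$ for every $j\ge0$, where $2^{1/J}\varrho<1$.

Let $q_n$ be the infimum of $q$ over the box, and $q_{-1}=0$. In case (ii) we use the essential infimum. In case (iii) continuity reduces the infimum to a countable one, so $q_n$ is measurable. In both cases $q_n\uparrow q$ almost surely. With independent uniform variables $U_t$, put
$$
N_t=\min\{n:U_t\,q(X_t,X_{t-1},\ldots)\le q_n(X_t,X_{t-1},\ldots)\}.
$$
Let $B_t$ consist of $N_t$ and the box of the $N_t$th partition which contains $(X_t,X_{t-1},\ldots)$.

Let $\mathcal F_t=\sigma(X_s,U_s:s\le t)$. Given $\mathcal F_{a-1}$, the density of $(X_t,N_t)_{a\le t\le b}$ is $\prod_t(q_{n_t}-q_{n_t-1})(x_t,x_{t-1},\ldots)$. It is constant on the set where $B_a,\ldots,B_b$ take given values. So, given $\mathcal F_{a-1}$ and $B_a,\ldots,B_b$, the variables $X_a,\ldots,X_b$ are independent and uniform on dyadic intervals $I_{t,b}$. Here $I_{t,b}$ is the intersection of the sides of $B_t,\ldots,B_b$ which refer to time $t$.

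We show that $I_{t,b}$ is eventually constant in $b$. This is clear in case (ii). In case (iii), $\mu$ and $\sigma$ vary by at most $C2^{-n}$ on a box, so $z=(x_0-\mu)/\sigma$ varies by at most $C2^{-n}(1+|z|)$. Hence, for large $n$,
$$
\sigma q_n\ge(1-C2^{-n})\Big(f(z)-\int_{|w-z|\le C2^{-n}(1+|z|)}|f'(w)|dw\Big).
$$
Integrating over $z$ gives $P(N_t>n)=O(2^{-n})$. By the Borel–Cantelli lemma, the side of $B_{t+j}$ which refers to time $t$ has length at least one for all large $j$. It then contains $I_{t,t}$.

Let $I_t=\lim_bI_{t,b}$. By martingale convergence, given $\mathcal F_{a-1}$ and all the $B_s$, the variables $X_t$, $t\ge a$, are independent and uniform on the $I_t$. This law depends only on $\{B_s\}$, and $a$ is arbitrary. In case (iii) take $H_t=(B_{t+s})_{s\in\mathbb Z}$.

In case (ii) take $H_t=(B_t,\ldots,B_{t+p})$. We have seen that the law of $(X_{b-p+1},\ldots,X_b)$ given $(B_s)_{s\le b}$ depends only on $B_{b-p+1},\ldots,B_b$. The same is then true of the law of $B_{b+1}$, so $\{H_t\}$ is Markov. The mixing bound holds because $H_t$ is a function of $X_{t-p},\ldots,X_{t+p}$ and $U_t,\ldots,U_{t+p}$. $\Box$

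**PROOF of Theorem 3.1.** We adjoin to $H_t$ an independent uniform variable and, if necessary, a shorter dyadic interval containing $X_t$. This preserves Assumption 3.1 and the mixing coefficients. So we may assume that $|I_t|\le\min(\varepsilon,1)$ and that $S_t=(H_t,\ldots,H_{t+k-1})$ has an atomless law $P_S$. Let $\iota$ be a Borel injection from the state space of $S_t$ into $[0,1]$. We call $\{t,\ldots,t+k-1\}$ the *window* at $t$.

*The construction.* For a value $s$ of $S_t$, let $f(s,\cdot)$ be the uniform density on the product of its $k$ intervals. Call $s$ *active at step $n$* if all these intervals have length at least $2^{-kn}$. An *$n$-cube* is a product of $k$ dyadic intervals of length $2^{-kn}$. Code the $j$th binary digit of $x$ after the point as $r_j(x)=\pm1$, and for $\mathbf x\in\mathbb R^k$ put
$$
\chi_n(\mathbf x)=\prod_{j=1}^kr_{kn+j}(x_j).
$$

We define signs $\sigma_n(s,\mathbf x)$ recursively. Put
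$$
R_n=\prod_{l<n}(1+\sigma_l\chi_l),\qquad
\nu_{n,\mathbf x}(ds)=I(s\text{ active at step }n)\,f(s,\mathbf x)R_n(s,\mathbf x)P_S(ds).
$$
The measure $\nu_{n,\mathbf x}$ is finite and atomless, and it depends only on the $n$-cube containing $\mathbf x$. For each cube choose a median $\mu_n(\mathbf x)\in[0,1]$ of $\iota$ under this measure. For active $s$ let $\sigma_n=1$ if $\iota(s)>\mu_n(\mathbf x)$ and $\sigma_n=-1$ otherwise. For inactive $s$ let $\sigma_n=0$. Then
$$
\int\sigma_n\,d\nu_{n,\mathbf x}=0,\qquad\text{and hence}\qquad\int fR_n\,dP_S=\int f\,dP_S\quad\text{for all }n.\tag{2}
$$

We obtain $\{Y_t\}$ from $\{X_t\}$ by changing digits in steps $n=0,1,\ldots$. At step $n$, for every $t$ with $S_t$ active, we reset digit $kn+k$ of the observation at time $t+k-1$ so that
$$
\chi_n(\mathbf Y_t)=\sigma_n(S_t,\mathbf Y_t),\qquad\mathbf Y_t=(Y_t,\ldots,Y_{t+k-1}).\tag{3}
$$
The right side uses only digits up to $kn$, so this is well defined. The rule commutes with the shift, and $Y_t$ stays in the closure of $I_t$. Thus $|Y_t-X_t|\le\varepsilon$.

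*The distributions.* Let $Y_t^{(n)}$ be $Y_t$ truncated after $kn$ digits. We claim that, for finite $T\subset\mathbb Z$, the conditional law of $(Y^{(n)}_t)_{t\in T}$ given $\{H_t\}$ is obtained by truncation from the density
$$
\prod_{t\in T}\frac{I(x_t\in I_t)}{|I_t|}\prod_{t:\{t,\ldots,t+k-1\}\subset T}R_n(S_t,(x_t,\ldots,x_{t+k-1})).\tag{4}
$$
Indeed, at step $n$ different windows use disjoint sets of digits. Given $\{H_t\}$ and all earlier digits, the $k$ digits of an active window start as independent fair signs. After the reset they are uniform subject to one parity condition. Their joint density has therefore been multiplied by $1+\sigma_n\chi_n$, while any $k-1$ of them are still independent and fair. The claim follows by induction.

If $T$ has at most $k$ points and is not a window, the second product in (4) is empty. If $T$ is a window, we integrate (4) against $P_S$ and use (2). This proves (ii).

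For $r\ge2$, no window inside $(-\infty,0]\cup[r,\infty)$ meets both parts. By (4), the two parts of $\{Y_t\}$ are conditionally independent, and the conditional law of each depends only on the corresponding part of $\{H_t\}$. This completes (iii).

*The window $\mathbf Y_0$ determines $S_0$.* Let $Z=\iota(S_0)$, let $\mathcal G_n$ be generated by the $n$-cube containing $\mathbf Y_0$, and put $Z_n=\mathbb E(Z\mid\mathcal G_n)$. Let $p_n\to0$ be the probability that $S_0$ is inactive at step $n$. By (2) and (4), $\mathbb E(\sigma_n\mid\mathcal G_n)=0$. Using (3), and the fact that $\chi_n(\mathbf Y_0)$ is $\mathcal G_{n+1}$-measurable, we obtain
$$
\begin{aligned}
\mathbb E|Z-\mu_n|&\le\mathbb E[(Z-\mu_n)\sigma_n]+p_n=\mathbb E[(Z-Z_n)\sigma_n]+p_n\\
&\le\mathbb E[(Z-Z_n)\chi_n]+2p_n\le\mathbb E|Z_{n+1}-Z_n|+2p_n.
\end{aligned}
$$
The last expression tends to zero by martingale convergence. So $Z$ is the limit in probability of $\mu_n(\mathbf Y_0)$, and $S_0$ is almost surely a function of $\mathbf Y_0$.

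*The Markov property.* Apply (4) to intervals $T$. Since $\{H_t\}$ is Markov, adding one time point multiplies the joint law of $(H_t,Y_t^{(n)})_{t\in T}$ by a kernel which involves only the preceding $k-1$ values. Thus $\{(H_t,Y_t^{(n)})\}$ is Markov of order $k-1$ for each $n$. By martingale convergence, so is $\{(H_t,Y_t)\}$. Its last $k-1$ values are a function of the last $k$ values of $\{Y_t\}$, and this proves (i). $\Box$

### A.2 Proof of Theorem 3.2: (b) implies (c)

It is trivial that (a) implies (b). We prove that (b) implies (c) here, that (c) implies (d) in Section A.3, and that (d) implies (a) in Section A.4.

Let $e_0=1,e_1,e_2,\ldots$ be the real trigonometric orthonormal basis on $\mathbb T$, so that $e_k$ has degree $\lceil k/2\rceil$. In several variables, *degree* means the largest degree in any one variable. On a torus of higher dimension, $E_0=1,E_1,\ldots$ denotes the product basis, ordered by degree.

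**PROOF of Lemma 3.2.** We use the monomer–dimer recursion of Heilmann and Lieb (1972). For finite $V\subset\mathbb Z$, let $p_V$ be the sum of $\prod h_{t-s}(x_s,x_t)$ over all collections of disjoint pairs $s<t$ in $V$. The empty collection contributes one. Then $\int p_Vdx_t=p_{V\setminus\{t\}}$. By induction on $|V|$ we have $p_V\ge\frac12p_{V\setminus\{t\}}>0$, because
$$
p_V\ge p_{V\setminus\{t\}}-\sum_{s\ne t}\|h_{|t-s|}\|_\infty\,p_{V\setminus\{s,t\}}\ge\Big(1-4\sum_r\|h_r\|_\infty\Big)p_{V\setminus\{t\}}.
$$
So the $p_V$ are consistent, shift invariant probability densities, and $p_{\{0,r\}}=1+h_r$. $\Box$

**Lemma A.1.** *(i) Given finitely many rapidly decreasing arrays and an integer $N\ge1$, there is a rapidly decreasing sequence $\epsilon_i\in(0,1]$ such that the arrays remain rapidly decreasing when each entry is divided by $\epsilon_i^N$ for each of its indices $i$.*

*(ii) Let $\phi,B,\psi$ be rapidly decreasing with $\rho(B)<1$, and let $a,p\ge1$. The sequence which equals $\phi^\top B^l\psi$ at lag $a+pl$, $l\ge0$, and vanishes at other lags, has the form (1).*

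*(iii) Finite sums of sequences of the form (1) have that form, as do smooth sequences with finitely many nonzero terms.*

PROOF. (i) By a diagonal argument there is one positive, non-increasing, rapidly decreasing sequence $\delta_i\le1$ such that each $C^l$ norm of an entry with largest index $i$ is $O(\delta_i)$. Take $\epsilon_i=\delta_i^{1/(4N)}$.

(ii) Let $\Lambda=\mathrm{diag}(\epsilon_i)$, with $N=a+p$ in (i). Take a matrix with $a+p-1$ block rows, having $\Lambda$ in each position $(j,j+1)$ and $\Lambda^{1-p}B$ in position $(a+p-1,a)$. Its spectral radius is $\rho(B)^{1/p}$. Put $\Lambda^{1-a}\phi$ in block $1$ of the left vector and $\psi$ in block $a$ of the right vector, and interleave the blocks.

(iii) For sums use direct sums. A single smooth function can be written as $\sum_i\{\epsilon_ie_i(x)\}\{\epsilon_i^{-1}\psi_i(y)\}$ with both factors rapidly decreasing, and (ii) applies with $B=0$. $\Box$

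**PROOF that (b) implies (c).** Let the chain have order $p$, and put $\mathbf X_t=(X_{t+1},\ldots,X_{t+p})$. The transition density $K$ from $\mathbf X_0$ to $\mathbf X_p$ is smooth and positive. Hence the density $\varpi$ of $\mathbf X_0$ is smooth, and by Doeblin's theorem the kernel $B(\mathbf x,\mathbf x')=K(\mathbf x,\mathbf x')-\varpi(\mathbf x')$ has spectral radius less than one.

Let $\mu$ be the density of $(X_0,\mathbf X_0)$. For $1\le j\le p$ let $K_j$ be the conditional density of $X_{p+j}$ given $\mathbf X_0$. Both are smooth, and
$$
h_{p+j+pl}(x,y)=\{\mu(x,\cdot)-\varpi\}\,B^l\,K_j(\cdot,y),\qquad l\ge0.
$$
Expanding in the basis $E_i$ and applying Lemma A.1 gives (1). In particular $\sum_r\|h_r\|_\infty<\infty$.

Next let $\eta\in(0,1)$ be a lower bound for the transition density $q$, and split $q=\eta+(q-\eta)$. The indicators $J_t$ of the first component are independent Bernoulli$(\eta)$ variables. Call $t$ *free* if $J_t=\cdots=J_{t+p}=1$. If $t$ is free, then $x_t$ does not occur in the joint density of the observations and indicators. So, given $J_0,\ldots,J_{r+p}$, a member of the pair $(X_0,X_r)$ at a free time is uniform and independent of the other member.

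Let $\kappa_r\ge\eta^{2p+2}$ be the probability that $0$ and $r$ are both free. For small $\delta$, Lemma 3.2 gives an independent series $\{Z_t\}$ with lag sequence $(\delta h_r/\kappa_r)$. Replace $X_t$ by $Z_t$ at every free time. The conditional law of $(X_0,X_r)$ changes only when both times are free, so the new lag sequence is $(1+\delta)h$. $\Box$

### A.3 Proof of Theorem 3.2: (c) implies (d)

We first allow the kernel to vanish. Let $\mathcal N$ be the class of lag sequences $g$ with the following property. There are a smooth probability kernel $m(s,x,s')\ge0$, with $s,s'$ in a torus, and a smooth positive density $\nu$, such that when $S_0\sim\nu$ the pair $(X_t,X_{t+r})$ has density $1+g_r$ for all $t,r\ge1$.

For a finite smooth partition of unity $\chi=\{\chi_j\}$ on $\mathbb T$, let $g_r^\chi$ be $g_r$ smoothed in each variable with the kernel $\sum_j\chi_j(x)\chi_j(x')/\int\chi_j$. Then $\|g^\chi_r\|_\infty\le\|g_r\|_\infty$, and $g_r^\chi\to g_r$ uniformly as the supports shrink.

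**Lemma A.2.** *(i) If $(\beta^{r+1}h_r)\in\mathcal N$ for some $\beta>1$, then $h$ satisfies (d).*

*(ii) If $g,g'\in\mathcal N$ and $0<\kappa<1$, then $(1-\kappa)^2g+\kappa^2g'\in\mathcal N$.*

*(iii) If $g$ is realisable, then $((1-r/L)_+\,g_r^\chi)\in\mathcal N$ for all integers $L\ge1$ and all $\chi$.*

*(iv) Let $g$ have the form (1), let $1<\gamma\le2$ with $\gamma\rho(A)<1$, and put $\eta=(1-\gamma^{-1})/4$. If $\sum_r\gamma^r\|g_r\|_\infty<\eta$, then $g\in\mathcal N$.*

PROOF. (i) Use the stationary model with the positive kernel $\beta^{-1}m(s,x,s')+(1-\beta^{-1})\nu(s')$. The second component is a restart. If a restart occurs at one of the times $0,\ldots,r$, then $X_0$ and $X_r$ are independent and uniform. Otherwise, which has probability $\beta^{-r-1}$, their density is $1+\beta^{r+1}h_r$.

(ii) Run the two models independently. At each time, independently, report the output of the second with probability $\kappa$ and that of the first otherwise.

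(iii) Let $\{Z_t\}$ realise $g$, and give time $t$ the label $j$ with probability $\chi_j(Z_t)$, independently over $t$. Concatenate independent copies of a block of $L$ labels, with a uniformly distributed starting position. At a time with label $j$, emit an observation with density $\chi_j/\int\chi_j$. This series has the required lag sequence.

The current block and the position in it form a finite Markov chain, with transition matrix $(P_{ij})$, stationary probabilities $\pi_i>0$ and smooth emission densities $f_j$. To move it to the circle, choose a smooth partition of unity $\{a_i\}$ and smooth probability densities $b_i$ with $a_i=1$ on the support of $b_i$. Take
$$
m(s,x,s')=\sum_{i,j}a_i(s)P_{ij}f_j(x)b_j(s'),\qquad\nu=\epsilon+\sum_i\Big(\pi_i-\epsilon\int a_i\Big)b_i,
$$
with $\epsilon>0$ small.

(iv) On $\ell^1$ define the equivalent norm
$$
N(\xi)=\sum_{j\ge0}\gamma^j\Big(\sup_y|\xi^\top A^j\psi(y)|+\epsilon\,\|\xi^\top A^j\|_{\ell^1}\Big),
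$$
with $\epsilon>0$ so small that $N(\phi(x))\le\eta$ for all $x$. For $N(\xi)\le1/2$ put
$$
\Phi(\xi,x)=\frac{\phi(x)+A^\top\xi}{1+\xi^\top\psi(x)}.
$$
With $t=\sup_y|\xi^\top\psi(y)|$ we have $t+\gamma N(A^\top\xi)\le1/2$. Since $\eta\le1/8$,
$$
N(\Phi)\le\frac{\eta+(1-4\eta)(\frac12-t)}{1-t}\le\frac12-\eta.
$$

By Lemma A.1(i), choose $\epsilon_j$ so that $\phi_j/\epsilon_j^2$ and $A_{ij}/\epsilon_j^2$ are rapidly decreasing. Then choose $n$ so large that:

- $|\Phi_j|\le\epsilon_j^2$ for $j>n$, and $\sum_{j>n}\epsilon_j\le1/2$;
- $N(\xi)\le\eta/4$ whenever $\xi_j=0$ for $j\le n$ and $|\xi_j|\le2\epsilon_j$ for $j>n$.

Embed the ball $\{N\le1\}$ of $\mathbb R^n$ in a large torus, and let the hidden state be $s=(z,\theta)$, with $z$ in this torus and $\theta\in\mathbb T$. Let $k(z)\in[0,1]$ be an even smooth cutoff, equal to one for $N(z)\le\frac12-\frac\eta2$ and supported in $N(z)<\frac12-\frac\eta4$. Put
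$$
\xi(s)=\big(k(z)z,\ (\epsilon_je_j(\theta))_{j>n}\big),
$$
so that $N(\xi(s))\le1/2$. Let $\varrho$ be an even smooth density on $\mathbb R^n$ supported in $N<\eta/4$. With $\Phi=\Phi(\xi(s),x)$ define
$$
m(s,x,s')=\{1+\xi(s)^\top\psi(x)\}\ \varrho\big(z'-(\Phi_j)_{j\le n}\big)\ \Big(1+\sum_{j>n}\frac{\Phi_j}{\epsilon_j}e_j(\theta')\Big).
$$
This is a smooth probability kernel. On its support $k(z')=1$, so the conditional mean of $\xi(s')$ given $(s,x)$ is $\Phi$. Therefore, for bounded $f$,
$$
\mathbb E[f(X_t)\xi(S_t)\mid\text{past}]=\int f(x)\{\phi(x)+A^\top\xi(S_{t-1})\}dx.
$$
With $\nu$ uniform, $\mathbb E\xi(S_0)=0$. It follows that $\mathbb E\xi(S_t)=0$ for all $t$, that $X_t$ is uniform, and that $\mathbb E[f(X_t)\xi(S_{t+r-1})]=(A^\top)^{r-1}\int f\phi$. Given the past, $X_{t+r}$ has density $1+\xi(S_{t+r-1})^\top\psi$. So the pair has density $1+g_r$. $\Box$

**PROOF that (c) implies (d).** Choose $\kappa\in(0,1)$ with $(1-\kappa)^2(1+\delta)=1$, and $\gamma\in(1,2]$ with $\gamma^2\rho(A)<1$. By Lemma A.2(iii), $g_r=(1+\delta)(1-r/L)_+h_r^\chi$ defines a member of $\mathcal N$. For $1<\beta<\gamma$ put
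$$
g'_r=\kappa^{-2}\{\beta^{r+1}h_r-(1-r/L)_+h_r^\chi\}.
$$
By the construction in Lemma A.1, $g'$ has the form (1) with spectral radius $\beta\rho(A)<1/\gamma$. By dominated convergence, $\sum_r\gamma^r\|g'_r\|_\infty\to0$ as $\beta\downarrow1$, $L\to\infty$ and the partition is refined. So for a suitable choice $g'\in\mathcal N$, by part (iv). Part (ii) now gives $(\beta^{r+1}h_r)\in\mathcal N$, and part (i) gives (d). $\Box$

### A.4 Proof of Theorem 3.2: (d) implies (a)

The transformation by successive conditional distribution functions (Rosenblatt (1952)) carries a smooth positive density on $\mathbb T^D$ to the uniform density. It is a diffeomorphism of $\mathbb T^D$, and depends smoothly on any parameters. So we may assume that $S_t$ is uniform. Put
$$
p^-(x,s)=\int m(s',x,s)ds',\qquad p^+(s,y)=\int m(s,y,s')ds',\qquad c=1+h_1=\int p^-p^+ds.
$$
The matrix $M^0_{ij}(x)=\iint E_i(s)m(s,x,s')E_j(s')\,ds\,ds'$, $i,j\ge0$, is rapidly decreasing, and $M^0_{00}=1$. For $i,j\ge1$ let $\phi_j=M^0_{0j}$, $\psi_i=M^0_{i0}$ and $A_{ij}=\int M^0_{ij}$. Then $\int\phi=\int\psi=0$ and (1) holds.

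The joint density of the hidden Markov model is an entry of the product $M^0(x_0)M^0(x_1)\cdots$. Our aim is to insert a matrix of rank one between consecutive factors. This makes the series a second-order chain, and we must do it without changing any bivariate density.

**Step 1: Sufficient conditions.** We shall construct, on a countable index set, a matrix $M(x)$ with mean $\bar M=\int M$, constant vectors $\pi,\tau$, and vectors $a(x,y),b(x,y)$. Write
$$
u(x)^\top=\pi^\top M(x),\qquad v(y)=M(y)\tau,\qquad W=ba^\top.
$$
They will satisfy
$$
\pi^\top\bar M=\pi^\top,\qquad\bar M\tau=\tau,\qquad u(x)^\top\bar M^{r-1}v(y)=1+h_r(x,y)\quad(r\ge2),\tag{5}
$$
$$
a(x,y)^\top v(y)=1,\qquad u(x)^\top b(x,y)=c(x,y),\tag{6}
$$
$$
\int W(x,y)M(y)W(y,z)dy=\int W(x,y)M(y)dy=\int M(y)W(y,z)dy=\bar M.\tag{7}
$$
All series will converge absolutely and uniformly, and
$$
q(z\mid x,y)=a(x,y)^\top M(y)\,b(y,z)
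$$
will be smooth and positive.

These properties imply (a). By (6), $b(y,z)=W(y,z)M(z)\tau$ and $c(x,y)a(x,y)^\top=\pi^\top M(x)W(x,y)$. So (5) and (7) give
$$
\int q\,dz=a(x,y)^\top v(y)=1,\qquad\int c(x,y)\,q\,dx=u(y)^\top b(y,z)=c(y,z).
$$
Thus $q$ is a transition density with invariant density $c$. For the stationary chain, the density of $(X_0,\ldots,X_r)$ is
$$
u(x_0)^\top W(x_0,x_1)M(x_1)W(x_1,x_2)\cdots M(x_{r-1})W(x_{r-1},x_r)v(x_r).
$$
For $r\ge2$, integrating out $x_1,\ldots,x_{r-1}$ in turn by (7) gives $u(x_0)^\top\bar M^{r-1}v(x_r)=1+h_r$.

**Step 2: The matrix $M$.** Let $d_1$ be a large integer and $d_{n+1}=d_n^{4D+6}$. Let $P_n$ denote truncation of a Fourier series at degree $d_n$. A quantity is *negligible at stage $n$* if its supremum norm is at most $C_ld_n^{-l}$ for every $l$, with constants which depend on neither $n$ nor $d_1$. Since $d_{n+1}$ is a fixed power of $d_n$, such a quantity is also negligible at stage $n+1$.

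Each index will have a *level* $n\ge1$, with at most $16d_n$ indices of level $n$. We shall maintain two properties.

**(P1)** If $i$ or $j$ has level at most $n$, then $M_{ij}$ is a trigonometric polynomial of degree at most $d_n$.

**(P2)** If the larger of the levels of $i$ and $j$ is $n\ge2$, then $M_{ij}$ is negligible at stage $n$.

We start with the original indices $i\ge0$. The level of $i$ is the least $n$ with $i^2\le d_n$, and we set $M_{ij}=P_1M^0_{ij}$.

The truncation removes the high frequencies of $\phi=\sum_k\phi^{(k)}e_k$ and $\psi=\sum_k\psi^{(k)}e_k$. To restore them, we introduce four indices $k_1,\ldots,k_4$ for each $k>2d_1$. Their level is the least $n$ with $k\le2d_n$. For $k,l>2d_1$ and original indices $i,j\ge1$, put
$$
M_{0k_1}=M_{k_40}=\epsilon_k,\qquad M_{k_1k_2}=M_{k_3k_4}=\epsilon_ke_k(x),
$$
$$
M_{k_2j}=\frac{(\phi^{(k)\top}A)_j}{\epsilon_k^2},\qquad M_{il_3}=\frac{(A\psi^{(l)})_i}{\epsilon_l^2},\qquad M_{k_2l_3}=\frac{\phi^{(k)\top}A\psi^{(l)}}{\epsilon_k^2\epsilon_l^2}.
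$$
All other entries are zero. By Lemma A.1(i) we can choose $\epsilon_k$, independently of $d_1$, so that these arrays are rapidly decreasing. Then (P1) and (P2) hold.

Let $\pi^\top$ and $\tau$ be row $0$ and column $0$ of $\bar M$. The rows $k_1$ and the columns $k_4$ of $\bar M$ vanish, which gives the first two equations in (5). With $\mathbf 1_i$ denoting a coordinate vector,
$$
u=\pi+P_1\phi+\sum_k\epsilon_k^2e_k\mathbf 1_{k_2},\qquad v=\tau+P_1\psi+\sum_l\epsilon_l^2e_l\mathbf 1_{l_3}.
$$
By induction on $j\ge1$, the vector $(u-\pi)^\top\bar M^j$ equals $\phi^\top A^j$ on the original indices $i\geq1$, equals $\epsilon_l^{-2}\phi^\top A^j\psi^{(l)}$ at $l_3$, and vanishes elsewhere. Also
$$
\pi_0=\tau_0=u_0=v_0=1,\qquad\pi_iv_i=u_i\tau_i=0\quad(i\ne0).\tag{8}
$$
Together these prove the last equation in (5).

We also need to adjust lag one alone. Let $f(x,y)=\sum_{k=1}^{2d_n}e_k(x)f_k(y)$ be nonzero, have degree at most $d_n$ and integrate to zero in each variable. To *adjoin $f$ at level $n$* is to add indices $k',k'',k'''$ of level $n$, for $1\le k\le2d_n$, with
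$$
M_{0k'}=M_{k'''0}=\eta,\qquad M_{k'k''}=\eta e_k,\qquad M_{k''k'''}=\eta^{-3}f_k,\qquad\eta=\|f\|_\infty^{1/4}.
$$
We keep $\pi^\top$ and $\tau$ equal to row and column $0$ of $\bar M$. The old coordinates of $u$ and $v$ do not change. The new ones are $(\eta,\eta^2e_k,0)$ and $(0,\eta^{-2}f_k,\eta)$, so $u^\top v$ increases by $f$. The rows $k',k''$ and the columns $k'',k'''$ of $\bar M$ vanish. Hence (5), (8) and (P1) persist. So does (P2), if $f$ is negligible.

**Step 3: Replacing averages by oscillations.** We construct vectors $a^{(n)},b^{(n)}$ on the indices of level at most $n$. Let $W_n$ equal $b^{(n)}a^{(n)\top}$ on these indices and the identity on the rest, and let $W_0$ be the identity.

**Lemma A.3.** *Suppose that $W_{n-1}$ satisfies (7). Let $\tilde a,\tilde b$ be vectors on the indices of level at most $n$, whose entries are trigonometric polynomials of degree at most $10d_n$ in $(x,y,\theta)\in\mathbb T^2\times\mathbb T^{D+1}$. Suppose that $\int\tilde b\tilde a^\top d\theta$ is the corresponding block of $W_{n-1}$. Define $a^{(n)},b^{(n)}$ by substituting*
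$$
\theta_j=\lambda^{2j-1}x+\lambda^{2j}y,\qquad\lambda=d_n^2.\tag{9}
$$
*If $d_1>41$, then $W_n$ satisfies (7), and $a^{(n)},b^{(n)}$ have degree at most $d_{n+1}/2$.*

PROOF. Expand an entry of one of the integrands in (7) in complex exponentials. The terms with frequency zero in all the phases $\theta_j$ make up the integrand for $W_{n-1}$. Any other term contains an entry $M_{ij}$ with $i$ or $j$ of level at most $n$. By (P1), its frequency in $y$ is $\sum_{j=0}^{2D+2}m_j\lambda^j$ with $|m_j|\le41d_n<\lambda$. The phases of the left factor supply the positive even powers, and those of the right factor supply the odd powers. Some $m_j$ is nonzero, so the frequency is nonzero and the term integrates to zero. Finally, the degree after substitution is at most $20d_n^{4D+5}\le d_{n+1}/2$. $\Box$

The lemma uses only (P1), so it remains valid when further indices are adjoined.

Write $u_{[n]}$ for the coordinates of $u$ of level $n$, and $u_{\le n}$ for those of level at most $n$, and similarly for $v$. We shall arrange that
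$$
a^{(n)\top}v_{\le n}=1,\qquad\Delta_n:=\|u_{\le n}^\top b^{(n)}-c\|_\infty\ \text{ is negligible at stage }n.\tag{10}
$$

**Step 4: The first stage.** Let $s=\Sigma(x,y,\theta_1,\ldots,\theta_D)$ be the inverse Rosenblatt transformation for the density $p^-(x,s)p^+(s,y)/c(x,y)$. For $0\le i\le\sqrt{d_1}$ put
$$
a_i^*=\frac{E_i(\Sigma)}{p^+(\Sigma,y)},\qquad b_i^*=\frac{c(x,y)E_i(\Sigma)}{p^-(x,\Sigma)}.
$$
A change of variables gives $\int b^*a^{*\top}d\theta=I$ and $\int b_i^*d\theta=M^0_{i0}(y)$. The Fourier series of $p^\pm$ and $m$ converge faster than every power. So, up to negligible errors, $a^{*\top}v_{[1]}=1$, $u_{[1]}^\top b^*=c$, and
$$
a^*(x,y,\theta)^\top M(y)\,b^*(y,z,\theta')=Q:=\frac{m(\Sigma,y,\Sigma')\,c(y,z)}{p^+(\Sigma,y)\,p^-(y,\Sigma')}.\tag{11}
$$
Here $\Sigma'=\Sigma(y,z,\theta')$, and $M$ is restricted to level one. The function $Q$ is smooth, positive and independent of $d_1$.

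The $C^l$ norms of $a_i^*$ and $b_i^*$ are $O(d_1^{l/2})$. Applying $P_1$ in all $D+2$ variables therefore changes them by $O(d_1^{D+2-l/2})$ for every large $l$, which is negligible. Let $a^\circ$ be $P_1a^*$, with coordinate $0$ adjusted so that $a^{\circ\top}v_{[1]}=1$. This is possible because $v_0=1$. Put
$$
b^\circ=P_1b^*-\int P_1b^*d\theta+v_{[1]},\qquad R=I-\int b^\circ a^{\circ\top}d\theta.
$$
Then $a^\circ-a^*$, $b^\circ-b^*$ and $R$ are negligible, and $Rv_{[1]}=0$.

We remove $R$ by using the last phase. Let $\Pi=I-v_{[1]}\mathbf 1_0^\top$, so that $\Pi v_{[1]}=0$ and $R\Pi=R$. Let $\zeta=(e_1,e_2,\ldots)(\theta_{D+1})$, with one coordinate for each index of level one. With $\eta=\|R\|_\infty^{1/2}$ put
$$
\tilde a=a^\circ+\eta\,\Pi^\top\zeta,\qquad\tilde b=b^\circ+\eta^{-1}R\zeta,
$$
omitting the added terms if $R=0$. The added terms are negligible. Exactly, $\int\tilde b\tilde a^\top d\theta=I$ and $\tilde a^\top v_{[1]}=1$. The degrees are at most $3d_1$. Thus Lemma A.3 gives $a^{(1)},b^{(1)}$ satisfying (7) and (10).

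**Step 5: The later stages.** Let $n\ge2$. Using the indices introduced so far, define
$$
f=P_nc-u_{\le n-1}^\top b^{(n-1)}-u_{[n]}^\top v_{[n]}.
$$
This has degree at most $d_n$, and is negligible by (10) and (P2).

We check that $f$ integrates to zero in each variable. The sum of the two subtracted terms is $u^\top W_{n-1}v$ restricted to levels at most $n$. By (5) and (7), $\int u^\top W_{n-1}dx=\pi^\top$ and $\int W_{n-1}v\,dy=\tau$. By (8), the sum therefore integrates to one in each variable, as does $P_nc$.

We adjoin $f$ at level $n$, unless it is zero. With the enlarged vectors $u_{[n]},v_{[n]}$ we have
$$
u_{\le n-1}^\top b^{(n-1)}+u_{[n]}^\top v_{[n]}=P_nc.\tag{12}
$$

Let $\zeta=(e_1,e_2,\ldots)(\theta_1)$, with one coordinate for each index of level $n$, and let $w=\{P_n(1/c)\}\,u_{[n]}$. Define the scalars
$$
a'=1-(w+\zeta)^\top v_{[n]},\qquad b'=1-w^\top\zeta,
$$
and the vectors
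$$
\tilde a=\begin{pmatrix}a'\,a^{(n-1)}\\ w+\zeta\end{pmatrix},\qquad
\tilde b=\begin{pmatrix}b'\,b^{(n-1)}\\ b'v_{[n]}+\zeta\end{pmatrix}.
$$
Their degrees are at most $8d_n$. From $\int\zeta\,d\theta=0$ and $\int\zeta\zeta^\top d\theta=I$ we obtain
$$
\int b'a'd\theta=1,\qquad\int b'(w+\zeta)d\theta=0,\qquad\int\zeta a'd\theta=-v_{[n]}.
$$
Hence $\int\tilde b\tilde a^\top d\theta$ is block diagonal, with blocks $b^{(n-1)}a^{(n-1)\top}$ and $I$. So Lemma A.3 applies, and defines $a^{(n)},b^{(n)}$. Furthermore $\tilde a^\top v_{\le n}=a'+(w+\zeta)^\top v_{[n]}=1$, and by (12),
$$
u_{\le n}^\top\tilde b=b'P_nc+u_{[n]}^\top\zeta=P_nc+\{1-P_n(1/c)\,P_nc\}\,u_{[n]}^\top\zeta.\tag{13}
$$

It remains to check that the constants do not deteriorate with $n$. Choose a rapidly decreasing function $\delta(\cdot)$, independent of $d_1$, such that $\Delta_1\le\delta(d_1)$ and, for all $n$,
$$
\|c-P_nc\|_\infty+\|1-P_n(1/c)\,P_nc\|_\infty\le\delta(d_n).
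$$
This is possible because $c$ and $1/c$ are smooth. Suppose $\Delta_{n-1}\le\delta(d_{n-1})$. Then $f$, $u_{[n]}$ and $v_{[n]}$ are negligible, with constants determined by $\delta(\cdot)$ and the arrays of Step 2. Thus $|u_{[n]}^\top\zeta|\le1$ once $d_1$ exceeds a bound which does not depend on $n$. Now (13) gives $\Delta_n\le\delta(d_n)$. This closes the induction.

**Step 6: The limit.** At stage $n$ the old coordinates are multiplied by $a'$ and $b'$, which differ from one by negligible amounts. So the coordinates of $a^{(n)}$ and $b^{(n)}$ are uniformly bounded, and each converges uniformly. Call the limits $a$ and $b$. By (P2), the supremum norms of the entries of $M$ are summable. Dominated convergence therefore gives (6) and (7), and justifies the calculations in Step 1.

The function $q_n=a^{(n)}(x,y)^\top M(y)b^{(n)}(y,z)$, with $M$ restricted to levels at most $n$, is a trigonometric polynomial of degree at most $2d_{n+1}$. By (P2) and the bounds on $a'$ and $b'$, the difference $q_n-q_{n-1}$ is negligible at stage $n$. Bernstein's inequality gives
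$$
\|q_n-q_{n-1}\|_{C^l}\le C_l\,d_n^{(4D+6)l}\,\|q_n-q_{n-1}\|_\infty,
$$
which is summable in $n$ for every $l$. Hence $q=\lim q_n$ is smooth.

By the same bounds and (11), $q-Q\to0$ uniformly as $d_1\to\infty$, where the phases in $Q$ are given by (9) with $n=1$. Since $Q$ is bounded below, $q>0$ for large $d_1$. This proves (a).

**Step 7: Infinitely many chains.** Before starting, append to the hidden state an independent chain on $\mathbb T$ with transition density $1+\frac12\cos2\pi(s-s')$, and let it be coordinate $D$. This does not change $h$. Now $\Sigma_D=\theta_D$ and
$$
Q=Q'\cdot\{1+\tfrac12\cos2\pi(\theta_D-\theta_D')\},
$$
where $Q'$ is smooth, positive and free of $\theta_D,\theta_D'$.

As $x$ crosses an interval of length $\lambda^{1-2D}$, with $\lambda=d_1^2$, the phase $\theta_D$ makes a full turn, while the arguments of $Q'$ move by $o(1)$. So the oscillation of $q$ over these shrinking intervals stays bounded away from zero as $d_1\to\infty$. No finite family of continuous functions has this property. Hence the construction gives infinitely many transition densities, and they define different laws because $c>0$. This completes the proof of Theorem 3.2. $\Box$
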